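# Ensembling Not Retraining: On the Number of Models Needed to Match Every Data Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of already trained models are often used to predict the result of training on a new data mixture. We determine how far this idea can go when the model class is arbitrary. Under squared loss, we ask how many trained models must be kept so that, for every mixture of $k$ sources, some ensemble of them comes within $\varepsilon$ of the best model for that mixture. With convex ensemble weights, the worst case is exponential in $k$. Our main result is that allowing negative weights makes it subexponential: the answer is $\exp(\tilde\Theta((k/\varepsilon)^{1/3}))$, assuming only that the models have bounded loss on the pooled data. We also show that $\exp(k^{\Omega(1)})$ models are necessary even for binary classifiers that fit their mixtures perfectly. For mixtures within a factor of two of uniform, the answer drops to $k^{\Theta(\log(1/\varepsilon))}$. Finally, in classification, combining outputs nonlinearly takes $\tilde\Theta(k)$ models for all mixtures and $\Theta(\log k)$ for near-uniform ones.

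## 1 Introduction

Designing a pre-training set involves choosing how much to draw from each source, and testing one choice costs a training run. In their study of six image-text datasets, Nguyen et al. [1] found a shortcut. Averaging the logits of separately trained CLIP models (*output mixing*) reproduced the robustness trend of one model trained on the combined data (*input mixing*). They recommended ensembles as a way to search over mixtures without retraining. Several later methods for choosing mixtures use ensembles or merged models in this way [2, 3, 4].

The existing justifications assume that training has a special form. In the model of [1], training computes a sample mean, so the two kinds of mixing coincide. In [2, 3], training returns the Bayes predictor or something close to it. A model of limited capacity has to trade sources against each other, and its dependence on the mixture can be nonlinear or discontinuous. For general classes and input-independent weights, the guarantees we know of keep exponentially many models, one for each cell of a grid.

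We ask three questions. (*i*) Can output mixing avoid this exponential cost for every model class? (*ii*) If so, do polynomially many models suffice? (*iii*) What is gained by combining outputs nonlinearly?

We call a set of trained models an *atlas* if its ensembles match retraining on every mixture. Table 1 gives the worst-case size of the smallest atlas.

| Ensemble | Models | Near-uniform mixtures | All mixtures |
|---|---|---|---|
| Convex weights | general or classifiers | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| Signed weights | general | $k^{\Theta(\log(1/\varepsilon))}$ | $\exp(\tilde\Theta(k^{1/3}))$ |
| Signed weights | classifiers | $k^{\Theta(\log(1/\varepsilon))}$ | between $\exp(k^{1/66})$ and $\exp(\tilde O(k^{1/3}))$ |
| Stacked | classifiers | $\Theta(\log k)$ | between $k$ and $O(k\log k)$ |

**Table 1: Number of models needed to replace retraining.** Here $\varepsilon$ is a small constant and $k\to\infty$. Tildes hide logarithmic factors.

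The answer to (*i*) is yes, provided that weights may be negative. This holds with no convexity, smoothness or dimension bound on the class, and under arbitrary shifts between the sources. The answer to (*ii*) is no, even for noiseless binary classification. For (*iii*), an explicit nonlinear rule needs only about as many models as there are sources.

**Paper outline.** Section 2 discusses earlier work and Section 3 gives the setup. Sections 4, 5 and 6 treat convex, signed and stacked ensembles. Section 7 discusses consequences and limitations. All proofs are in Appendix A.

## 2 Background & Related Work

**Ensembles as proxies for mixing.** Thudi et al. [3] show that $k$ single-source models suffice when the class contains the Bayes predictors and the sources have no covariate shift. Under covariate shift, the Bayes predictor of a mixture combines the single-source predictors with weights that depend on the source densities [2, 5]. Cortes et al. [6] study gated generative experts and obtain exact agreement with retraining for linear families. Eaton et al. [7] analyze stacking for arbitrary learners on one fixed distribution. We compete with the best model of an arbitrary class on all mixtures at once.

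**Portfolios.** If one stored model must be selected for each mixture, the problem is that of approximating a Pareto set [8]. The general size bounds, including recent ones [9, 10, 11], are exponential in the number of objectives. Proposition 1 records that averaging does not remove this dependence.

**Reduced bases.** Solutions of a linear equation that depends affinely on parameters lie close to a low-dimensional space. This is proved by polynomial approximation [12], including at high contrast [13]. We use the same type of approximation. Our models need not solve any such equation, and our linear space changes whenever a model is stored. The new step is a potential argument that bounds the number of these changes.

**Omniprediction.** One predictor can be post-processed to serve many losses, groups or reweightings [14, 15, 16, 17]. Our stacking rule adapts the loss-indistinguishability argument of [14] and the multiplicative updates of [15]. A direct application would need order $k^2\log k$ models. We add a refitting step that makes the bound nearly linear.

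**Query complexity.** Our lower bounds for all mixtures use vectors of the kind found in span programs [18]. Obtaining such vectors from the first disagreement in a decision tree is a known device [19]. The recursion in our construction follows the pattern of proof composition [20].

## 3 Setup

**Data.** There are $k\ge2$ sources $P_1,\dots,P_k$, each a distribution of pairs $(x,y)$ with $y$ in a Euclidean space. For $w\in\mathbb R_{\ge0}^k$, write
$$\langle f,g\rangle_w=\sum_i w_i\,\mathbb E_{P_i}\langle f,g\rangle,\qquad L_w(f)=\|f-y\|_w^2 .$$
A *mixture* is a probability vector $\alpha$. It is *near-uniform* if $1/(2k)\le\alpha_i\le2/k$ for all $i$. Throughout, $0<\varepsilon\le1/2$ and logarithms are natural unless a base is shown.

**Model.** The class $\mathcal F$ is any nonempty set of measurable predictors, such as all possible outputs of a training pipeline. The general results need only a normalization.

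**Assumption 1 (General models).** Every $f\in\mathcal F$ has loss at most $1$ on the uniform mixture.

**Assumption 2 (Classifiers).** The label set $\mathcal Y$ is finite. All labels and model outputs lie in a convex set of diameter at most $1$.

Assumption 2 implies Assumption 1. After rescaling, it covers one-hot labels with predicted class probabilities.

**Ensembles.** A *signed ensemble* of $f_1,\dots,f_N$ is a sum $\sum_jc_jf_j$ with real weights that add up to one. It is *convex* if the weights are nonnegative. A *stacked ensemble* [21] is any measurable function of $f_1(x),\dots,f_N(x)$. It has no other access to $x$.

**Evaluation.** A finite set $E\subseteq\mathcal F$ is a convex, signed or stacked *$\varepsilon$-atlas* if every mixture $\alpha$ has an ensemble $g$ of $E$, of that type, with
$$L_\alpha(g)\le\inf_{f\in\mathcal F}L_\alpha(f)+\varepsilon .$$
Our lower bounds apply to every atlas, however it was chosen.

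Our upper bounds hold in a stronger, sequential form. A forecasting rule starts with one arbitrary stored model. In each round it receives a mixture $\alpha$ and announces an ensemble $g$ of its stored models. An arbitrary model $f\in\mathcal F$, for example one trained on $\alpha$, is then revealed. The round is a *miss* unless
$$L_\alpha(g)+\|f-g\|_\alpha^2\le L_\alpha(f)+\varepsilon. \tag{1}$$
The rule stores $f$ and updates itself only after a miss. Expanding the square gives the identity
$$L_w(g)+\|f-g\|_w^2-L_w(f)=2\langle y-g,f-g\rangle_w. \tag{2}$$

A deterministic rule that misses at most $M$ times on every sequence yields an atlas of size at most $M+1$. To see this, keep presenting pairs $(\alpha,f)$ that cause a miss until none remains.

*Remark 1. What does a match say about robustness?* Inequality (1) says that the ensemble can be far from the retrained model only by having lower loss. Suppose retraining is competitive, in the sense that $L_\alpha(f)\le L_\alpha(g)+\varepsilon$. Then $\|f-g\|_\alpha^2\le2\varepsilon$. Take any test distribution whose input density is at most $K$ times that of the mixture, with arbitrary labels. By the triangle inequality, the root mean squared errors of $f$ and $g$ on it differ by at most $\sqrt{2K\varepsilon}$. The ensemble therefore predicts performance under all such shifts simultaneously.

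## 4 Convex Ensembles

We begin with ordinary averaging, the type of ensemble used in [1].

**Proposition 1.** Under Assumption 1, there is a convex $\varepsilon$-atlas of size at most $(e+2e/\varepsilon)^k$. For $\varepsilon\le1/100$, some instance satisfying Assumption 2 requires at least $e^{\lfloor k/2\rfloor/8}$ models, even for near-uniform mixtures.

The upper bound selects one model from a grid. At fixed accuracy, averaging can thus improve only the constant in the worst-case exponent.

## 5 Signed Ensembles

### 5.1 A Subexponential Atlas for Every Model Class

The rule is least squares. Given $\alpha$, add $\varepsilon/(2k)$ to every coordinate to obtain $\beta$. Announce the signed ensemble of the stored models that minimizes $L_\beta$.

**Theorem 1.** Under Assumption 1, this rule misses at most
$$\exp\Big(C\,(k/\varepsilon)^{1/3}\log^2(k/\varepsilon)\Big)$$
times on any sequence of mixtures and models, where $C$ is a universal constant. Conversely, for $\varepsilon\ge k^{-2}$, there is an instance satisfying Assumption 1 in which every signed $\varepsilon$-atlas has at least $2^{\lfloor (k/\varepsilon)^{1/3}/2\rfloor}$ models.

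The two bounds are proved in Appendices A.2 and A.3.

*Remark 2. Why is no regularity of training needed?* The trained model may depend on the mixture in any way, but the least-squares residual is analytic in the source weights. A model that correlates with this residual at one mixture must also correlate with it, more weakly, at a random mixture near a fixed reference. Storing the model then lowers the average ensemble loss near that reference, and this can happen only a bounded number of times.

Rounding mixtures to multiples of $1/t$ gives about $k^t$ references. Each requires polynomials of degree about $\sqrt{k/(t\varepsilon)}$. The two costs balance at $t=(k/\varepsilon)^{1/3}$.

### 5.2 Polynomially Many Classifiers Do Not Suffice

The lower bound in Theorem 1 uses models with large loss on a few sources. One might hope that bounded predictions allow a polynomial or quasi-polynomial atlas. They do not.

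**Theorem 2.** For every $k\ge65537$, there are $k$ sources with disjoint supports and noiseless binary labels, and a class of at least $\exp(k^{1/66})$ binary classifiers, with the following property. Each classifier has zero loss on some mixture on which every signed ensemble of all the other classifiers has loss at least $1/61$.

For $\varepsilon<1/61$, the only signed atlas is therefore the entire class. There is no restriction on the size of the ensemble weights. The proof is in Appendix A.4.

### 5.3 Near-Uniform Mixtures

Restricting each source to between half and twice its uniform share makes the cost polynomial.

**Theorem 3.** Under Assumption 1, the rule that minimizes $L_\alpha$ over signed ensembles misses at most $k^{C\log(1/\varepsilon)}$ times on near-uniform mixtures. Conversely, let $D=\lfloor\frac1{12}\log\frac1{9\varepsilon}\rfloor$ and suppose $1\le D<k$. In some instance satisfying Assumption 2, every signed $\varepsilon$-atlas for near-uniform mixtures has at least $\varepsilon\binom kD$ models.

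The proof is in Appendix A.5. The models in the lower bound are exact Bayes predictors. Covariate shift alone therefore raises the $k$ models of [3] to $k^{\Omega(\log(1/\varepsilon))}$.

## 6 Stacked Ensembles

A nonlinear rule can use the stored outputs to infer which source an input came from. Ours maintains an estimate $s(i,y\mid x)$ of the joint probability of source and label, computed from the stored outputs alone. It announces
$$g(x)=\frac{\sum_{i,y}\alpha_i\,s(i,y\mid x)\,y}{\sum_{i,y}\alpha_i\,s(i,y\mid x)}. \tag{3}$$
Each miss triggers one explicit update of $s$, described by the new model and $2k$ numbers.

**Theorem 4.** Under Assumption 2, if all mixtures satisfy $\max_i\alpha_i\le B/k$, this rule misses at most $16B\log(k|\mathcal Y|)/\varepsilon^2$ times. For $\varepsilon\le1/100$ and binary labels, a stacked $\varepsilon$-atlas can require $k$ models for all mixtures, and $\log_2\lfloor k/2\rfloor-1$ models for near-uniform mixtures.

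Taking $B=k$ and $B=2$ gives the last row of Table 1. The update and the proof are in Appendix A.6.

*Remark 3. How can fewer than $k$ models suffice?* Each stored model makes predictions on every source. A miss on a near-uniform mixture improves the log loss for predicting the source and label of an example by $\Omega(\varepsilon^2)$. That log loss starts at only $\log(k|\mathcal Y|)$.

## 7 Conclusion

Output mixing can replace input mixing for any model class, at a cost that depends strongly on how the outputs are combined. The results suggest three guidelines for dataset design.

- Fit ensemble weights by regression on the candidate mixture, and allow them to be negative.
- Keep every trained model that the current ensemble fails to match. Single-source models need not be enough.
- With many sources and unrestricted mixtures, combine outputs nonlinearly. Input-independent weights admit no polynomial guarantee.

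### 7.1 Limitations

We bound the number of stored models and misses. This limits the fraction of failed forecasts in any long sequence of runs, but it does not tell us which mixtures to train on. Ensembles are fitted on the source distributions, and we do not analyze the samples needed for this fit. The results on signed ensembles use squared loss. The lower bounds are worst-case constructions and do not contradict the six-source experiments in [1].

### 7.2 Future Research Directions

- *The exponent for classifiers:* It is $1/3$ under Assumption 1. Under Assumption 2 we only place it between $1/66$ and $1/3$.
- *Other losses:* Theorem 4 extends to bounded losses such as classification error (Appendix A.6). We do not know whether Theorem 1 extends to cross-entropy.
- *Stacking:* A factor of $\log k$ remains between our bounds for unrestricted mixtures.

## A Proofs

### A.1 Proof of Proposition 1

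Round each coordinate of $\alpha$ down to a multiple of $\varepsilon/(2k)$, giving $\hat\alpha$. There are at most $\binom{\lfloor2k/\varepsilon\rfloor+k}{k}\le(e+2e/\varepsilon)^k$ outcomes. Assumption 1 gives $L_{\hat\alpha}\le L_\alpha\le L_{\hat\alpha}+\varepsilon/2$ on $\mathcal F$. It suffices to store an $\varepsilon/2$-minimizer of each $L_{\hat\alpha}$.

For the lower bound, let $n=\lfloor k/2\rfloor$. For $j\in[n]$, the sources $(j,+)$ and $(j,-)$ both have input $j$, with labels $1$ and $0$ respectively. For $\zeta\in\{\pm1\}^n$, give them weights $(1\pm\zeta_j/2)/k$. If $k$ is odd, add a source of weight $1/k$, with its own input, on which all models are exact. These mixtures are near-uniform.

Let $\mathcal F$ consist of their Bayes predictors $f_\zeta(j)=1/2+\zeta_j/4$. A predictor $g(j)=1/2+\gamma_j/4$ has excess loss at least
$$\|\gamma-\zeta\|_2^2/(8k). \tag{4}$$
Suppose fewer than $e^{n/8}$ models are stored. By Hoeffding's inequality and a union bound, some $\zeta$ has $\langle\zeta',\zeta\rangle<n/2$ for every stored $f_{\zeta'}$. Every convex ensemble then has $\langle\zeta-\gamma,\zeta\rangle>n/2$, so $\|\gamma-\zeta\|_2^2>n/4$. Its excess loss exceeds $n/(32k)\ge1/96$. ∎

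### A.2 Proof of the Upper Bound in Theorem 1

The following lemma bounds the number of misses near one reference vector.

**Lemma 1.** Fix $w\in\mathbb R_{>0}^k$, $\kappa\ge4$, $R\ge1$ and $0<\delta\le1$, and suppose $L_w\le R$ on $\mathcal F$. Consider any process that adds models of $\mathcal F$ to a nonempty finite store. Call the addition of $f$ *productive* if, for some $\beta$ with $w\le\beta\le\kappa w$, the signed ensemble $g$ of the earlier models that minimizes $L_\beta$ satisfies
$$\langle y-g,f-g\rangle_\beta>\delta .$$
Then the number of productive additions is at most $k^{O(\sqrt\kappa\log(\kappa R/\delta))}$.

*Proof.* Work in the direct sum of the spaces $L^2(P_i)$, with inner product $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_w$. For $\xi\in\mathbb R^k$, let $M_\xi$ multiply the $i$th summand by $\xi_i$. It is self-adjoint with norm at most $\|\xi\|_\infty$.

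Let $f_0$ be the first stored model, and let $V$ be the span of the differences between stored models and $f_0$. The signed ensembles form the space $f_0+V$. Let $\tau,\zeta_1,\dots,\zeta_k$ be independent with the arcsine law on $[-1,1]$. Define the potential
$$\Psi(V)=\frac1R\,\mathbb E\min_{g\in f_0+V}L_{w(1+\tau\zeta/9)}(g),$$
where the product of vectors is coordinatewise. It lies in $[0,10/9]$ and never increases. We bound from below its decrease at a productive addition.

*Step 1: the residual correlation.* Let $\Pi$ be the orthogonal projection onto $V$, and set
$$u=\frac{(I-\Pi)(y-f_0)}{\sqrt R},\qquad v=\frac{(I-\Pi)(f-f_0)}{2\sqrt R}.$$
Both have norm at most $1$. For $\|\xi\|_\infty<1$, the normal equations show that the least-squares residual for the weights $w(1+\xi)$ is $\sqrt R\,(u-z_\xi)$, where
$$z_\xi=(I+\Pi M_\xi\Pi)^{-1}\Pi M_\xi u\in V.$$
Define
$$\begin{aligned}h(\xi)&=\langle v,(I+M_\xi)(u-z_\xi)\rangle\\&=\langle v,u\rangle+\langle v,M_\xi u\rangle-\langle\Pi M_\xi v,(I+\Pi M_\xi\Pi)^{-1}\Pi M_\xi u\rangle.\end{aligned} \tag{5}$$
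Expanding the inverse gives $h=\sum_{j\ge0}h_j$. Here $h_0$ and $h_1$ are the first two terms of (5), and
$$h_{j+2}(\xi)=-\langle\Pi M_\xi v,(-\Pi M_\xi\Pi)^j\,\Pi M_\xi u\rangle .$$
Each $h_j$ is a homogeneous polynomial of degree $j$ with $|h_j|\le1$ on $[-1,1]^k$.

After $f$ is stored, $v$ belongs to the enlarged space. Optimizing only its coefficient lowers the normalized loss at $\xi$ by $h(\xi)^2/\langle v,(I+M_\xi)v\rangle$. Hence $\Psi$ decreases by at least
$$\tfrac9{10}\sigma^2,\qquad\text{where }\sigma^2=\mathbb E\,h(\tau\zeta/9)^2. \tag{6}$$

Put $\rho=(\kappa-1)/(\kappa+1)$ and write $\beta=\frac{\kappa+1}2w(1+\rho\zeta^*)$ with $\zeta^*\in[-1,1]^k$. The residual $y-g$ is $\beta$-orthogonal to $V$, so $\langle y-g,f-g\rangle_\beta=(\kappa+1)R\,h(\rho\zeta^*)$. Thus
$$h(\rho\zeta^*)>\eta:=\frac{\delta}{(\kappa+1)R}.$$
In particular, $v\ne0$.

*Step 2: some low-degree term is large.* Let $T_j$ be the Chebyshev polynomials and let $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Their generating function gives
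$$\frac1{1-\rho s}=\frac{\kappa+1}{2\sqrt\kappa}\Big(1+2\sum_{j\ge1}\lambda^jT_j(s)\Big),\qquad|s|\le1.$$
Truncate at $n=\lceil\sqrt\kappa\log(4\kappa/\eta)\rceil$. The error is at most $2\kappa e^{-n/\sqrt\kappa}\le\eta/2$. By the three-term recurrence, the absolute values of the monomial coefficients of $T_j$ sum to at most $3^j$. For the truncation, this sum is therefore at most $\sqrt\kappa\,3^{n+1}$.

Apply the truncation to the self-adjoint contraction $-\Pi M_{\zeta^*}\Pi$ in (5). With $D=n+2$, we obtain
$$\eta/2\le\big(2+\sqrt\kappa\,3^{n+1}\big)\max_{j\le D}|h_j(\zeta^*)| .$$
Since $4\kappa/\eta\le e^n$, some $j\le D$ has $|h_j(\zeta^*)|\ge9^{-D}$.

*Step 3: this term is large on average.* Products of the polynomials $1,\sqrt2T_1,\sqrt2T_2,\dots$ in the separate coordinates are orthonormal under the law of $\zeta$. At most $(k+1)^D$ of them have total degree at most $D$, and each of those is bounded by $2^{D/2}$ on the cube. By Cauchy–Schwarz, $|h_j(\zeta^*)|\le(2k+2)^{D/2}\|h_j\|_{L^2(\zeta)}$. Therefore
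$$9^{-j}\|h_j\|_{L^2(\zeta)}\ge a:=81^{-D}(2k+2)^{-D/2}. \tag{7}$$

*Step 4: the other terms cannot cancel it.* Let $m$ be the least integer with $3^{-m}\le a$. Then $m\ge j$ and $3^m<3/a$. Regard
$$Q(\tau)=\sum_{l\le m}(\tau/9)^lh_l$$
as a polynomial in $\tau$ with coefficients in $L^2(\zeta)$. Since $|h_l|\le1$, its norm in $L^2(\tau,\zeta)$ is at most $\sigma+9^{-m}/8$.

Expand $Q$ in the orthonormal Chebyshev basis in $\tau$. By Cauchy–Schwarz, each monomial coefficient of $Q$ has norm at most
$$\Big(2\sum_{l\le m}9^l\Big)^{1/2}\|Q\|\le\tfrac32\,3^m\|Q\|.$$
Applying this to the coefficient of $\tau^j$ and using (7),
$$a\le\tfrac32\,3^m\sigma+\tfrac3{16}\,3^{-m}\le\frac{9\sigma}{2a}+\frac{3a}{16}.$$
Hence $\sigma\ge a^2/6$. By (6), each productive addition lowers $\Psi$ by at least $a^4/40$. There are at most $45a^{-4}=k^{O(D)}$ of them. ∎

To prove the upper bound, recall that $\beta=\alpha+\frac\varepsilon{2k}\mathbf 1$. If $\langle y-g,f-g\rangle_\beta\le\varepsilon/4$, then (2) and Assumption 1 give
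$$L_\alpha(g)+\|f-g\|_\alpha^2\le L_\beta(g)+\|f-g\|_\beta^2\le L_\beta(f)+\varepsilon/2\le L_\alpha(f)+\varepsilon .$$
So every miss has $\langle y-g,f-g\rangle_\beta>\varepsilon/4$.

Let $t=\lceil(k/\varepsilon)^{1/3}\rceil$, and assign to $\alpha$ the reference
$$w_i=\frac{\lfloor t\alpha_i\rfloor}{t}+\frac{\varepsilon}{2k}.$$
There are at most $(k+1)^t$ references. We have $w\le\beta\le\kappa w$ with $\kappa=4+2k/(t\varepsilon)=O((k/\varepsilon)^{2/3})$. Each model has loss at most $k$ on each source, so $L_w\le k+1$ on $\mathcal F$.

Apply Lemma 1 to each reference with $R=k+1$ and $\delta=\varepsilon/4$. The total number of misses is at most
$$(k+1)^t\,k^{O((k/\varepsilon)^{1/3}\log(k/\varepsilon))},$$
which is the claimed bound. ∎

### A.3 Question Schedules and the Lower Bound in Theorem 1

Let $\mathbb F$ be a finite field. A *schedule* on $\mathbb F^d$ consists of a random seed $\omega$ with finite range and a sequence of questions $J_1(\omega),\dots,J_T(\omega)$. Each question $j$ has a linear map $A_j:\mathbb F^d\to\mathbb F^{n_j}$, and the *answer* of $\theta\in\mathbb F^d$ is $A_j\theta$. Questions at different steps are regarded as distinct, and only questions of positive probability are counted.

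Write $K_\ell(\omega)=\bigcap_{h<\ell}\ker A_{J_h(\omega)}$. We require $K_{T+1}(\omega)=\{0\}$ for every seed, so that the answers always determine $\theta$. Step $\ell$ has *soundness* $\delta_\ell>0$ if
$$\Pr\big(a\in A_jK_\ell\mid J_\ell=j\big)\le\delta_\ell$$
for every question $j$ of that step and every nonzero $a\in\mathbb F^{n_j}$. In words, a fixed wrong answer is rarely consistent with the earlier answers.

The *cost* of the schedule is $\Gamma=\sum_\ell\sqrt{\delta_\ell}$. Its *size* is the number of question-answer pairs, $\sum_j|\mathbb F|^{n_j}$.

**Lemma 2.** A schedule of size $k$ and cost $\Gamma$ yields $k$ sources with disjoint supports and noiseless binary labels. It also yields binary classifiers $f_\theta$ and mixtures $\alpha_\theta$, for $\theta\in\mathbb F^d$, such that:

1. $f_\theta$ has loss $0$ on the sources $(j,A_j\theta)$ and loss $1/2$ on all others.
2. $L_{\alpha_\theta}(f_\theta)=0$, while every signed ensemble $g$ of $\{f_{\theta'}:\theta'\ne\theta\}$ has $L_{\alpha_\theta}(g)\ge1/(2\pi\Gamma^2)$.

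*Proof.* Let $H_\ell(\omega,\theta)$ list the answers of $\theta$ to the first $\ell-1$ questions. Take a Euclidean space with orthonormal vectors $e_{\omega,H}$, indexed by seeds and answer lists, and one further basis vector $e_*$. For a question $j$ of step $\ell$, put $p_j(\omega)=\Pr(\omega\mid J_\ell=j)$ and define the unit vector
$$\psi_{\theta,j}=\sum_\omega\sqrt{p_j(\omega)}\;e_{\omega,H_\ell(\omega,\theta)} .$$
Set $\phi_{\theta,j,a}=0$ if $a=A_j\theta$. Otherwise set
$$\phi_{\theta,j,a}=\delta_\ell^{-1/2}\sum_\omega\sqrt{p_j(\omega)}\;\mathbf 1\big[a-A_j\theta\in A_jK_\ell(\omega)\big]\,e_{\omega,H_\ell(\omega,\theta)}+c\,e_* .$$
By soundness, the first term has norm at most $1$. Choose $c\ge0$ so that the whole vector has norm $1$.

Source $(j,a)$ has input $(j,a,Z,b)$ and label $b$, where $Z$ is a standard Gaussian vector and $b$ is an independent fair bit. The classifier $f_\theta$ outputs $1-b$ if $\langle\phi_{\theta,j,a},Z\rangle>0$, and $b$ otherwise. This proves item 1.

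For each question $j$ of step $\ell$, let $\alpha_\theta$ put weight $\sqrt{\delta_\ell}\Pr(J_\ell=j)/\Gamma$ on the source $(j,A_j\theta)$. These weights sum to one, and $L_{\alpha_\theta}(f_\theta)=0$. On that source define $r_\theta=(1-2b)\langle\psi_{\theta,j},Z\rangle$, so that $\|r_\theta\|_{\alpha_\theta}=1$.

Fix $\theta'\ne\theta$, and let $\ell^*(\omega)$ be the first step at which their answers differ. If $H_\ell(\omega,\theta)=H_\ell(\omega,\theta')$, then $\theta-\theta'\in K_\ell(\omega)$, so the indicator in $\phi_{\theta',j,A_j\theta}$ equals one. Consequently,
$$\langle\psi_{\theta,j},\phi_{\theta',j,A_j\theta}\rangle=\delta_\ell^{-1/2}\Pr(\ell^*=\ell\mid J_\ell=j),$$
where both sides vanish if $A_j\theta=A_j\theta'$.

If $\phi$ is zero or a unit vector, then $\mathbb E[\langle\psi,Z\rangle\mathbf 1\{\langle\phi,Z\rangle>0\}]=\langle\psi,\phi\rangle/\sqrt{2\pi}$. Summing over the sources gives
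$$\langle r_\theta,f_{\theta'}-y\rangle_{\alpha_\theta}=\frac{\sum_\ell\Pr(\ell^*=\ell)}{\sqrt{2\pi}\,\Gamma}=\frac1{\sqrt{2\pi}\,\Gamma}.$$
This value does not depend on $\theta'$, so it also equals $\langle r_\theta,g-y\rangle_{\alpha_\theta}$. Cauchy–Schwarz proves item 2. ∎

For the lower bound in Theorem 1, let $d=\lfloor(k/\varepsilon)^{1/3}/2\rfloor$. We may assume $d\ge1$, and $\varepsilon\ge k^{-2}$ gives $2d\le k$. Asking for the coordinates of $\theta\in\mathbb F_2^d$ in order is a schedule of size $2d$ and cost $d$.

Apply Lemma 2 and add $k-2d$ sources on which every model is exact. Multiply all labels and outputs by $\sqrt{2k/d}$. By item 1, each model now has loss exactly $1$ on the uniform mixture. By item 2, any signed ensemble that omits $f_\theta$ has loss at least $k/(\pi d^3)>\varepsilon$ on $\alpha_\theta$. An atlas must contain all $2^d$ models. ∎

### A.4 Proof of Theorem 2

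We need schedules of bounded cost whose size is polynomial in the dimension.

**Lemma 3.** Let $q$ be the prime $2^{16}+1$. For every $m\ge0$, there is a schedule on $\mathbb F_q^{2^m}$ of cost less than $3.1$ and size at most $q(2q^4)^m$.

*Proof.* Identify $\mathbb F_q^{2^m}$ with the multilinear polynomials $p$ in $m$ variables. For $m=0$, ask for the constant $p$. This has cost $1$ and size $q$.

For $m\ge1$, draw $m$ independent pairs $(u_i,v_i)$, each uniform among ordered pairs of distinct field elements. For $S\subseteq[m]$, let $z_S$ have coordinate $v_i$ when $i\in S$ and $u_i$ otherwise. A multilinear polynomial that vanishes at all the points $z_S$ is zero. The schedule determines these values in two phases.

*Phase 1: small sets.* At most $2^{\lfloor m/2\rfloor}$ sets have $|S|\le m/10$. Indeed, the count is $1$ for $m\le9$ and $m+1$ for $10\le m\le19$. For $m\ge20$, the binomial entropy bound gives $2^{0.47m}\le2^{(m-1)/2}$.

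Let $\mathcal R_{u,v}$ be the linear map that lists the values $p(z_S)$ for these sets, padded with zeros to length $2^{\lfloor m/2\rfloor}$. Run the schedule for $\lfloor m/2\rfloor$ on $\mathcal R_{u,v}p$, with an independent seed. Its question $j$ becomes the question $(u,v,j)$, with map $A_j\mathcal R_{u,v}$.

Conditional on $(u,v,j)$, the inner seed has its original conditional law given $j$. Moreover, $\mathcal R_{u,v}$ maps each current kernel into the corresponding inner kernel. Every step therefore keeps its soundness. After this phase, every $p$ in the kernel has $\mathcal R_{u,v}p=0$.

*Phase 2: large sets.* Process the sets with $|S|>m/10$ in a fixed order of nondecreasing size. The question is $(S,z)$ with $z=z_S$, and its answer is
$$\big(p(z),\ (\partial_ip(z))_{i\in S}\big).$$
Conditional on this question, the values $u_i$ for $i\in S$ are independent and uniform on $\mathbb F_q\setminus\{z_i\}$.

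Suppose $p$ lies in the kernel of all earlier questions. Then $p(z_{S\setminus\{i\}})=0$ for each $i\in S$. By multilinearity, its answer $(a_0,(a_i)_{i\in S})$ satisfies
$$a_0+(u_i-z_i)a_i=0\qquad\text{for all }i\in S.$$
Fix a nonzero answer. If $a_0=0$, these equations are impossible, since they force every $a_i$ to vanish. If $a_0\ne0$, each equation allows at most one value of $u_i$. The step thus has soundness $(q-1)^{-|S|}=256^{-2|S|}$. After both phases, the kernel is zero.

*Cost.* Phase 2 costs
$$\sum_{|S|>m/10}256^{-|S|}\le\sum_{S\subseteq[m]}32^{|S|-m/10}\,256^{-|S|}=2^{-m/2}(9/8)^m\le0.8^m .$$
Read from the smallest upward, the positive terms of the sequence $m,\lfloor m/2\rfloor,\dots,1,0$ are at least $1,2,4,\dots$. The total cost is at most $1+\sum_{r\ge0}0.8^{2^r}<3.1$.

*Size.* Phase 1 multiplies the inner size by at most $q^{2m}$. Phase 2 has at most $2^mq^m$ questions, each with at most $q^{m+1}$ answers. By induction, the size is at most
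$$q^{2m+1}(2q^4)^{m/2}+2^mq^{2m+1}=q(2q^4)^m\big(2^{-m/2}+q^{-2m}\big)\le q(2q^4)^m. \qquad∎$$

Now let $k\ge q$, and take the largest $m$ with $q\,2^{66m}\le k$. Since $2q^4\le2^{66}$, the schedule of Lemma 3 has size at most $k$. Apply Lemma 2 and add unused sources until there are $k$.

Every signed ensemble that omits $f_\theta$ has loss at least $1/(2\pi\cdot3.1^2)>1/61$ on $\alpha_\theta$. The logarithm of the number of classifiers is
$$2^m\log q\ge\tfrac12(k/q)^{1/66}\log q\ge k^{1/66}. \qquad∎$$

### A.5 Proof of Theorem 3

The upper bound follows from (2) and Lemma 1, with $w=\mathbf 1/(2k)$, $\kappa=4$, $R=1$ and $\delta=\varepsilon/2$.

For the lower bound, let $U$ be the uniform law on tuples $x=(i_0,\dots,i_D)$ of distinct elements of $[k]$. Draw $x\sim U$ and an independent uniform $J\in\{0,\dots,D\}$, and set $y=\mathbf 1[J=0]$. Source $i$ is the law of $(x,y)$ conditional on $i_J=i$.

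For $\zeta\in\{\pm1\}^k$, the mixture $\alpha_i\propto1+\zeta_i/3$ is near-uniform. Its input density relative to $U$ is $k\sum_j\alpha_{i_j}/(D+1)\ge1/2$. Its Bayes predictor is
$$f_\zeta(x)=\frac{1+\zeta_{i_0}/3}{\sum_{j=0}^D(1+\zeta_{i_j}/3)}\in[0,1].$$
Let $\mathcal F=\{f_\zeta\}$. Take a signed atlas of size $N$, and let $\Pi$ project onto its linear span in $L^2(U)$. Excess loss over a Bayes predictor is squared distance from it, so $\|f_\zeta-\Pi f_\zeta\|_U^2\le2\varepsilon$ for every $\zeta$.

Now take $\zeta$ uniform and put $\chi_\zeta(x)=\zeta_{i_1}\cdots\zeta_{i_D}$. The number $\gamma=\mathbb E_\zeta[f_\zeta(x)\chi_\zeta(x)]$ does not depend on $x$. Using $1/s=\int_0^\infty e^{-ts}dt$ and independence,
$$\begin{aligned}|\gamma|&=\int_0^\infty\mathbb E\big[(1+\zeta_1/3)e^{-t(1+\zeta_1/3)}\big]\big(e^{-t}\sinh(t/3)\big)^Ddt\\&\ge\int_0^\infty e^{-(D+2)t}(t/3)^Ddt=\frac{D!}{3^D(D+2)^{D+1}}\ge e^{-6D}\ge3\sqrt\varepsilon .\end{aligned}$$

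Let $n=\binom kD$. For each $D$-element set $S$, let $\mathbf 1_S$ indicate the event $\{i_1,\dots,i_D\}=S$, which has probability $1/n$. For any unit vector $\varphi\in L^2(U)$, orthogonality of characters and Cauchy–Schwarz give
$$\mathbb E_\zeta\langle\varphi,\chi_\zeta\rangle_U^2=\sum_S\big(\mathbb E_U[\varphi\mathbf 1_S]\big)^2\le1/n.$$
Hence $\mathbb E_\zeta\|\Pi\chi_\zeta\|_U^2\le N/n$. Splitting $f_\zeta$ along $\Pi$,
$$3\sqrt\varepsilon\le\big|\mathbb E_\zeta\langle f_\zeta,\chi_\zeta\rangle_U\big|\le\sqrt{2\varepsilon}+\sqrt{N/n}.$$
It follows that $N\ge\varepsilon n$. ∎

### A.6 Proof of Theorem 4

Let $I$ be uniform on $[k]$, and let $(X,Y)\sim P_I$. Start with $s(i,y\mid x)=1/(k|\mathcal Y|)$. We maintain the invariant
$$\mathbb E\sum_ys(i,y\mid X)=1/k\qquad\text{for all }i, \tag{8}$$
and keep $s$ bounded away from zero. The potential $\Phi(s)=-\mathbb E\log s(I,Y\mid X)$ is nonnegative and starts at $\log(k|\mathcal Y|)$.

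Suppose the ensemble (3) misses on $(\alpha,f)$. Define
$$\varphi(i,y,x)=k\alpha_i\,\langle y-g(x),f(x)-g(x)\rangle .$$
Assumption 2 gives $|\varphi|\le k\alpha_i\le B$. From (2), (3) and (8), respectively,
$$\mathbb E\,\varphi(I,Y,X)>\varepsilon/2,\qquad\sum_{i,y}s\varphi=0\ \text{ for every }x,\qquad\mathbb E\sum_{i,y}s\varphi^2\le k\sum_i\alpha_i^2\le B .$$
With $\eta=\varepsilon/(4B)$ and $b\in\mathbb R^k$, consider the update
$$s_b(i,y\mid x)\propto s(i,y\mid x)\exp\big(\eta\varphi(i,y,x)+b_i\big).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Phi(s)-\Phi(s_0)=\eta\,\mathbb E\varphi-\mathbb E\log\sum_{i,y}se^{\eta\varphi}\ge\frac{\eta\varepsilon}2-\eta^2B=\frac{\varepsilon^2}{16B}.$$

Replace $s$ by $s_b$, where $b$ minimizes $\Phi(s_b)$. A minimizer exists: the objective is unchanged by adding a constant to $b$, and it is at least $\max_ib_i-\frac1k\sum_ib_i$ minus a constant because $s_0$ is bounded away from zero. The first-order conditions are exactly (8), and $\Phi(s_b)\le\Phi(s_0)$.

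Each miss thus lowers $\Phi$ by at least $\varepsilon^2/(16B)$, which proves the bound. By induction, $s$ and $g$ depend on $x$ only through the stored outputs.

For the lower bound over all mixtures, let source $i$ have input $(i,b)$ and label $b$, where $b$ is a fair bit. Let $f_i$ output $b$ on source $i$ and $0$ elsewhere. Without $f_i$, any stacked ensemble is constant on source $i$ and has loss at least $1/4$ there. All $k$ models are needed.

For near-uniform mixtures, use the instance of Appendix A.1 with $n=\lfloor k/2\rfloor$. The outputs of $N$ models split the inputs $[n]$ into at most $2^N$ classes. For every stacked ensemble, the vector $\gamma$ in (4) therefore lies in one fixed subspace of dimension at most $2^N$. A uniform $\zeta$ has expected squared distance at least $n-2^N$ from this subspace. If $2^N\le n/2$, some mixture has excess loss at least $n/(16k)\ge1/48$. Hence $N>\log_2n-1$. ∎

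The upper bound also applies to any loss $\ell$ with values in $[0,1]$ and finitely many possible predictions, such as classification error. Define a miss to be a round in which the loss of $g$ exceeds that of $f$ by more than $\varepsilon$. Let $g(x)$ minimize $\sum_{i,y}\alpha_is(i,y\mid x)\ell(\cdot,y)$, and use $\varphi=k\alpha_i(\ell(g(x),y)-\ell(f(x),y))$. Then $\sum_{i,y}s\varphi\le0$, and the same calculation applies.
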